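\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\bI}{\mathbf I}
\newcommand{\bA}{\mathbf A}
\newcommand{\bX}{\mathbf X}
\newcommand{\bT}{\mathbf T}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Dyadic Factorization of Sparse Positive Definite Matrices}
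\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested dissection brings a sparse positive definite matrix to a dyadic form, whose sparsity is inherited by the Cholesky factor and its inverse. For dimension $d$ and block size $k$, Kos, Podg\'orski and Wu compute the inverse factor in $O(dk^2\log^2(d/k))$ operations. We replace one of the two logarithms by $(\log\log(d/k))^{3+o(1)}$, so that for fixed $k$ the cost exceeds the size of the input only by a power of $\log\log d$. For arbitrary $k$, we determine the complexity of the problem up to this factor and $k^{\eps}$. It is governed by the asymptotic rank of a single rectangular matrix product, and the lower bound is unconditional. Both bounds extend to irregular dissections. For every elimination forest of height $H$, our algorithm is within a factor $H^{o(1)}$ of the best algorithm for that forest, regardless of the dimension.
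\end{abstract}

\section{Introduction}
\label{sec:intro}

Least squares, Gaussian likelihoods and discretized differential equations all lead to large sparse positive definite (PD) matrices $\bS$. Most computations with such a matrix become simple once we have a sparse $\bP$ with
\begin{equation}
\label{eq:ON}
\bP^\top\bS\bP=\bI .
\end{equation}
Indeed, $\bP$ orthonormalizes any system of vectors with Gramian $\bS$, and $\bS^{-1}=\bP\bP^\top$. If $\bP$ is upper triangular with a positive diagonal, then $\bR=\bP^{-1}$ is the Cholesky factor of $\bS$.

Nested dissection \cite{George,LRT} obtains sparse factors by arranging the indices in a tree of separators. Kos, Podg\'orski and Wu \cite{KPW} call a matrix \emph{dyadic} when this is a complete binary tree with $N$ levels and every separator has $k$ elements. Such a matrix has dimension $d=k(2^N-1)$ and $\Theta(dkN)$ free entries. Their main complexity result \cite[Theorem~3.8]{KPW} gives $\bP$ in $O(dk^2N^2)$ floating-point operations (flops), that is, in $O(kN)$ flops per entry.

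Fast matrix multiplication is known to reduce such costs. Let $\omega$ be its exponent. For matrices of treewidth $\tau$, Gu and Song \cite[Section~8.3]{GS} obtain the Cholesky factor and its inverse in $d\tau^{\omega-1+o(1)}$ flops, up to powers of $\log d$. For the factor itself, Solomonik \cite{Sol} gives this bound with no powers of $\log d$, even for indefinite matrices. The dyadic pattern has treewidth $kN-1$, so the recent bound $\omega\le9/4$ of OpenAI \cite{OAI} leads to $(kN)^{1/4+o(1)}$ flops per entry. For fixed $k$, this is $d(\log d)^{5/4+o(1)}$ in total, and we know of no better bound in the literature.

Our main contribution is an algorithm that computes the same $\bP$ exactly in
\begin{equation}
\label{eq:main}
O_\eps\big(dkN\cdot\mu(N,k)\cdot k^\eps\log^3N\log\log N\big)
\end{equation}
flops, for any $\eps>0$. Here $\mu(N,k)$ is the asymptotic rank, per output entry, of multiplying a $k\times k$ matrix by a $k\times kN$ matrix. It lies between $1$ and $k^{1/4}$ and tends to $1$ as $N$ grows. For fixed $k$, the cost is thus $d\log d\,(\log\log d)^{3+o(1)}$. We also prove that for $N\ge3$ every algorithm needs at least $dkN\mu(N,k)/48$ flops. Hence only the last factor in \eqref{eq:main} can be improved, whatever the true exponents of matrix multiplication are. The algorithm applies to separators of any sizes arranged in any forest, and we prove a nearly matching lower bound for each forest separately.

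The gain comes from the shape of the products in the elimination. A separator far from the leaves has vastly more descendants than ancestors, so its updates can be collected into very elongated products. Lotti and Romani \cite{LR} showed that the exponent of such products approaches that of their size, and the methods of \cite{OAI} give a much faster rate \cite{Uzn}; see also \cite{ABZ,Li}. Bounds on exponents would leave a factor $N^\eps$ in \eqref{eq:main}. To remove it, we turn two constructions of \cite{OAI} into an exact algorithm based on a single convolution.

Section~\ref{sec:dyadmat} introduces the sparsity patterns and the required facts about matrix products. The algorithm and its complexity are the subject of Section~\ref{sec:alg}, and the lower bounds are in Section~\ref{sec:lower}. The longer proofs are collected in the Appendix.

\section{Dyadic matrices, their forests and matrix products}
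\label{sec:dyadmat}

Let $\cF$ be a rooted forest on $[d]=\{1,\dots,d\}$, numbered so that children precede their parents. We write $u\preceq v$ if $v$ lies on the path from $u$ to its root, and $u\prec v$ if also $u\ne v$. Put
\[
s(v)=|\{u:u\preceq v\}|,\qquad p(v)=|\{a:v\preceq a\}|,\qquad
H=\max_v p(v),\qquad E=\sum_vp(v)=\sum_vs(v).
\]
Let $\cS(\cF)$ consist of the real $d\times d$ matrices whose $(u,v)$ entry vanishes unless $u$ and $v$ are comparable. Let $\cV(\cF)$ consist of those whose $(u,v)$ entry vanishes unless $u\preceq v$. A matrix in $\cV(\cF)$, like a symmetric matrix in $\cS(\cF)$, has $E$ free entries. For index sets $U$ and $V$, the corresponding submatrix of $\bA$ is denoted by $\bA_{U,V}$.

The dyadic classes $\mathcal{SD}(N)$ and $\mathcal{VD}(N)$ of \cite{KPW} are defined in the same way, with $k\times k$ blocks in place of entries and with the complete binary tree of $N$ levels in place of $\cF$. Level $l$ has $2^{N-l}$ blocks, the leaves being at level $1$. Replace each block by a path of $k$ vertices, and attach the top of each child's path to the bottom of its parent's path. We denote the resulting tree by $\cF(N,k)$. Up to renumbering, $\cS(\cF(N,k))=\mathcal{SD}(N)$, while $\cV(\cF(N,k))$ consists of the members of $\mathcal{VD}(N)$ with upper triangular diagonal blocks. For this tree, $H=kN$ and $E=\Theta(dkN)$.

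The relation $\preceq$ is transitive, and any two ancestors of a vertex are comparable. Therefore, for either pair of classes $(\cS,\cV)$,
\begin{equation}
\label{eq:algebra}
\cV\cV\subseteq\cV,\qquad \cV^\top\cS\cV\subseteq\cS;
\end{equation}
compare \cite[Theorem~2.1]{KPW}. As a matrix algebra containing $\bI$, the class $\cV$ contains the inverses of its invertible members. The next fact is classical; see \cite{Liu} for elimination trees in general.

\begin{proposition}
\label{prop:classical}
Let $\bS\in\cS(\cF)$ be PD, and let $\bS=\bR^\top\bR$ be its Cholesky factorization. Then $\bR$ and $\bP=\bR^{-1}$ belong to $\cV(\cF)$ and can be computed in $O(dH^2)$ flops.
\end{proposition}

\begin{proof}
Eliminating $v$ changes only entries indexed by two ancestors of $v$. This preserves the pattern and takes $O(p(v)^2)$ flops. Starting from the roots, the row $\bP_{v,\cdot}=(\bI_{v,\cdot}-\sum_{a\succ v}\bR_{v,a}\bP_{a,\cdot})/\bR_{v,v}$ also takes $O(p(v)^2)$ flops.
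\end{proof}

We call the computation of $\bR$ and $\bP$ the \emph{factorization} of $\bS$. For $\cF(N,k)$, this $\bP$ is the output of the algorithm in \cite{KPW} when the Gram--Schmidt method is used within the blocks.

We now turn to matrix products. Let $\langle a,b,c\rangle$ be the tensor of multiplying an $a\times b$ matrix by a $b\times c$ matrix. Its \emph{asymptotic rank} is
\[
\varrho(a,b,c)=\lim_{j\to\infty}\big(\operatorname{rank}\langle a^j,b^j,c^j\rangle\big)^{1/j}.
\]
Let $\omega(x,y,z)$ be the infimum of the $\theta$ for which a product with dimensions $\lceil n^x\rceil,\lceil n^y\rceil,\lceil n^z\rceil$ takes $O(n^\theta)$ flops, so that $\omega=\omega(1,1,1)$. It is standard \cite{LR,BCS} that both functions are symmetric and nondecreasing, and that for integers $m\ge1$ and $n\ge2$,
\begin{equation}
\label{eq:rho}
\begin{gathered}
ac\le\varrho(a,b,c)\le abc,\qquad \varrho(ma,b,c)\le m\,\varrho(a,b,c),\\
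\varrho(a,b,c)=n^{\omega(\log_na,\,\log_nb,\,\log_nc)}.
\end{gathered}
\end{equation}
The theorem of Lotti and Romani \cite{LR} states that
\begin{equation}
\label{eq:LR}
\lim_{x\to\infty}\big(\omega(1,1,x)-1-x\big)=0.
\end{equation}

The quantity in \eqref{eq:main} is
\[
\mu(N,k)=\frac{\varrho(k,k,kN)}{k^2N}.
\]
By \eqref{eq:rho}, $1\le\mu(N,k)\le k^{\omega-2}$. Uzna\'nski \cite[Corollary~1.2]{Uzn} shows that $\omega(1,x,1)\le1+x+1/(4x)$ for $x\ge1/2$. For $k\ge2$, this gives
\begin{equation}
\label{eq:mu}
\mu(N,k)\le k^{1/(4\kappa)},\qquad \kappa=1+\log_kN.
\end{equation}
We use \eqref{eq:mu} to evaluate our bounds, but none of the proofs depends on it.

The shapes of our products vary with the forest, so we need the following uniform estimate, proved in the Appendix.

\begin{lemma}
\label{lem:uniform}
Let $\eps>0$ and $s,p\ge b\ge1$. A matrix product with dimensions $s,b,p$, in any order, takes $O_\eps(b^\eps\varrho(s,b,p))$ flops. So does the factorization of a $b\times b$ PD matrix.
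\end{lemma}

\section{Segmented dyadic algorithm and its complexity}
\label{sec:alg}

As in \cite{KPW}, a flop is an arithmetic operation, a square root or a comparison. Arithmetic is exact. Constants and index sets that depend only on the pattern are part of the algorithm. We write $\log x$ for $\log_2\max(x,2)$, while $\log_2$ keeps its usual meaning, and we put
\[
\Lambda(n)=\log^3n\,\log\log n.
\]

We use the theorem of Baur and Strassen \cite{BS}: if a straight-line program evaluates a function in $F$ flops, then its whole gradient can be evaluated in $O(F)$ flops. This remains true when square roots of positive quantities are allowed \cite{GW}.

The upper part of the forest is handled by the next lemma. Its proof, with the sources of its ingredients, is in Appendix~\ref{app:long}.

\begin{lemma}
\label{lem:long}
There is an absolute constant $C_0>0$ with the following property. Let
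\[
M\ge M_0(n):=2^{\lceil C_0\log^2n\log\log n\rceil}.
\]
For an $n\times n$ matrix $\bA$ and $M\times n$ matrices $\bX$ and $\mathbf Y$, the products $\bX\bA$ and $\bX^\top\mathbf Y$ can be computed in $O(nM\Lambda(n))$ flops.
\end{lemma}

Given $\cF$, set
\[
L=\big\lceil\log_2\big(H^2M_0(H)\big)\big\rceil=O(\log^2H\log\log H).
\]
A vertex is \emph{heavy} if $s(v)\ge2^L$ and \emph{light} otherwise. The two sets are denoted by $\cH$ and $\cL$. Ancestors of heavy vertices are heavy, and $\sum_vs(v)=E$ implies
\begin{equation}
\label{eq:fewheavy}
|\cH|\,H^2M_0(H)\le E.
\end{equation}
For $x\in\cH$, let $A_x=\{a:x\preceq a\}$, and let $U_x$ be the set of light vertices whose lowest heavy ancestor is $x$. The sets $U_x$ are disjoint.

The light vertices are eliminated in groups, in the spirit of supernodal methods. The \emph{type} of $v$ is the pair $(\lfloor\log_2s(v)\rfloor,\lfloor\log_2p(v)\rfloor)$. A \emph{segment} is a connected component of the subforest induced by the vertices of one type. Each segment is entirely light or entirely heavy.

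A vertex $v$ has at most one child of its own type, since $s(v)$ exceeds the sum of $s$ over its children. Thus a segment $Q$ is a path $v_1\prec\dots\prec v_b$. We put
\[
b_Q=b,\quad s_Q=s(v_b),\quad p_Q=p(v_1),\quad
A_Q=\{a:v_1\preceq a\},\quad B_Q=\{u:u\preceq v_b\}\setminus Q.
\]
Then $Q\subseteq A_Q$, $|A_Q|=p_Q$ and $|B_Q|=s_Q-b_Q$.

\begin{proposition}
\label{prop:segments}
Let $u\prec v$ lie in different segments $Q'$ and $Q$, respectively. Then
\begin{description}
\item[\it i)] $Q'\subseteq B_Q$ and $s_{Q'}<s_Q$;
\item[\it ii)] $Q'$ and $Q$ have different types.
\end{description}
\end{proposition}

\begin{proof}
We have $u\in B_Q$, and every edge leaving $B_Q$ ends in $Q$. As $Q'$ is connected and disjoint from $Q$, it lies in $B_Q$, which gives {\it i)}. Both $s$ and $p$ are monotone along the path from $u$ to $v$. If its ends had the same type, the whole path would lie in one segment.
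\end{proof}

Algorithm~\ref{alg:main} finds $\bR$ from the leaves upward and then $\bP$ from the roots downward. Entries of $\bR$ and $\bP$ that are never assigned are zero. Its justification is in the Appendix.

\begin{algorithm}[ht]
\caption{Segmented factorization}
\label{alg:main}
\begin{algorithmic}
\STATE{{\sc Input:} a PD matrix $\bS\in\cS(\cF)$}
\FOR{light segments $Q$, by increasing $s_Q$}
\STATE{$\mathbf C=\bS_{Q,A_Q}-(\bR_{B_Q,Q})^\top\bR_{B_Q,A_Q}$;}
\STATE{$\mathbf G_Q=$ the inverse of the Cholesky factor of $\mathbf C_{Q,Q}$;\quad $\bR_{Q,A_Q}=\mathbf G_Q^\top\mathbf C$;}
\ENDFOR
\STATE{$\tilde{\bS}=\bS_{\cH,\cH}$;\quad $\mathbf Z=\bI_{\cL,\cdot}$;}
\FOR{$x\in\cH$}
\STATE{$\tilde{\bS}_{A_x,A_x}=\tilde{\bS}_{A_x,A_x}-(\bR_{U_x,A_x})^\top\bR_{U_x,A_x}$;}
\ENDFOR
\STATE{factor $\tilde{\bS}$ by Proposition~\ref{prop:classical} to obtain $\bR_{\cH,\cH}$ and $\bP_{\cH,\cH}$;}
\FOR{$x\in\cH$}
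\STATE{$\mathbf Z_{U_x,A_x}=-\bR_{U_x,A_x}\bP_{A_x,A_x}$;}
\ENDFOR
\FOR{light segments $Q$, by decreasing $s_Q$}
\STATE{$\bP_{Q,A_Q}=\mathbf G_Q\mathbf Z_{Q,A_Q}$;\quad $\mathbf Z_{B_Q,A_Q}=\mathbf Z_{B_Q,A_Q}-\bR_{B_Q,Q}\bP_{Q,A_Q}$;}
\ENDFOR
\STATE{{\sc Return:} $\bR$ and $\bP$}
\end{algorithmic}
\end{algorithm}

The cost is expressed through
\[
W=\sum_{Q\text{ light}}\varrho(s_Q,b_Q,p_Q),\qquad b_*=\max_{Q\text{ light}}b_Q\le H.
\]

\begin{theorem}
\label{th:forest}
For every forest $\cF$ and every $\eps>0$, Algorithm~\ref{alg:main} factors a PD matrix in $\cS(\cF)$ using $O_\eps(b_*^\eps W)+O(E\Lambda(H))$ flops.
\end{theorem}

\begin{proof}
A light segment $Q$ requires one $b_Q\times b_Q$ factorization, four products whose dimensions are at most $s_Q,b_Q,p_Q$ in some order, and $s_Qp_Q$ subtractions. By Lemma~\ref{lem:uniform} and \eqref{eq:rho}, the first and last loops cost $O_\eps(b_*^\eps W)$.

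In the two loops over $\cH$, append $M_0(H)$ zero rows to $\bR_{U_x,A_x}$ and use Lemma~\ref{lem:long} with $n=p(x)\le H$. Up to a constant factor, the products cost
\[
\Lambda(H)\sum_{x\in\cH}p(x)\big(|U_x|+M_0(H)\big)
\le\Lambda(H)\Big(\sum_{u\in\cL}p(u)+|\cH|HM_0(H)\Big)\le2E\Lambda(H),
\]
by \eqref{eq:fewheavy}. The sign changes take at most $E$ flops. Updating and factoring $\tilde{\bS}$ takes $O(|\cH|H^2)=O(E)$ flops, again by \eqref{eq:fewheavy}.
\end{proof}

For dyadic matrices, we obtain our main result.

\begin{theorem}
\label{th:main}
Let $\bS\in\mathcal{SD}(N)$ be PD, with block size $k$ and dimension $d=k(2^N-1)$. For every $\eps>0$, Algorithm~\ref{alg:main} computes $\bP\in\mathcal{VD}(N)$ satisfying \eqref{eq:ON}, together with $\bR=\bP^{-1}$, in
\[
O_\eps\big(dk^{1+\eps}N\,\mu(N,k)\,\log^3N\log\log N\big)
\]
flops. The implied constant does not depend on $N$ or $k$.
\end{theorem}

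\begin{proof}
We apply Theorem~\ref{th:forest} to $\cF(N,k)$. If $v$ is the lowest vertex of a block and $u$ is a child of $v$, then $s(v)=2s(u)+1$, so their types differ. Every segment therefore lies within a block, and $b_*\le k$. Within a block, each of $s$ and $p$ runs through $k$ consecutive positive integers, so the block contains $O(\log k)$ segments.

A vertex at level $l$ has $2^l-1\le s(v)\le k2^l$ and $p(v)\le kN$. Hence light segments occur only at levels $l\le L$, and by \eqref{eq:rho},
\[
W\le O(\log k)\sum_{l\le\min(L,N)}2^{N-l}\cdot2^l\varrho(k,k,kN)
=O\big(dkN\,\mu(N,k)\,L\log k\big).
\]
Finally, $E\le dkN$, $\mu(N,k)\ge1$, and both $L$ and $\Lambda(H)=\Lambda(kN)$ are $O(\Lambda(k)\Lambda(N))$. Using Theorem~\ref{th:forest} with $\eps/2$ and absorbing $\Lambda(k)\log k$ into $k^{\eps/2}$ gives the claim.
\end{proof}

\begin{remark}
By \eqref{eq:mu}, the cost is always $O_\eps(dk^{5/4+\eps}N\Lambda(N))$. In particular, the bound $O(dk^2N)$, proved in \cite[Theorem~3.10]{KPW} for block-tridiagonal matrices, holds for all dyadic matrices once $k\ge\log^5N$. The numbers of flops per entry compare as follows, with $\kappa$ as in \eqref{eq:mu}.
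\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & $k$ fixed & $k=N$ & any $k\ge2$\\
\hline
Dyadic algorithm \cite{KPW} & $O(N)$ & $O(N^2)$ & $O(kN)$\\
Treewidth bound \cite{Sol,OAI} & $N^{1/4+o(1)}$ & $N^{1/2+o(1)}$ & $(kN)^{1/4+o(1)}$\\
Theorem~\ref{th:main} & $(\log N)^{3+o(1)}$ & $N^{1/8+o(1)}$ & $(kN)^{1/(4\kappa^2)+o(1)}$\\
\hline
\end{tabular}
\end{center}
\end{remark}

\begin{corollary}
The bounds of Theorems~\ref{th:forest} and~\ref{th:main} also cover the computation of $\det\bS$ and of all entries $(\bS^{-1})_{u,v}$ with $u$ and $v$ comparable.
\end{corollary}

\begin{proof}
The algorithm is a straight-line program, and $\det\bS=\prod_v\bR_{v,v}^2$. The derivative of $\det\bS$ with respect to the free entry $\bS_{u,v}=\bS_{v,u}$ is $(2-\delta_{uv})(\bS^{-1})_{u,v}\det\bS$. The claim follows from the Baur--Strassen theorem.
\end{proof}

The block-tridiagonal bound can be improved as well. Here the blocks are listed as in \cite{KPW}: first the left subtree, then the root, then the right subtree, recursively. Every subtree then occupies an interval.

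\begin{theorem}
\label{th:band}
A block-tridiagonal PD matrix $\bS\in\mathcal{SD}(N)$ can be factored in $O_\eps(dk^{\omega-1+\eps})+O(dkN\Lambda(k))$ flops.
\end{theorem}

\begin{proof}
In this proof, indices refer to blocks. From $\bR=\bP^\top\bS$, we get $\bR_{v,a}=\sum_{u\preceq v}(\bP_{u,v})^\top\bS_{u,a}$. For $a\succ v$, this vanishes unless $a$ is adjacent to the interval occupied by the subtree of $v$. Each block row of $\bR$ thus has at most two nonzero off-diagonal blocks. Block elimination gives $\bR$ and all $\bR_{v,v}^{-1}$ in $O_\eps(2^Nk^{\omega+\eps})$ flops.

Starting from the leaves, compute
\[
\bP_{\cdot,a}=\Big(\bI_{\cdot,a}-\sum_{v\prec a}\bP_{\cdot,v}\bR_{v,a}\Big)\bR_{a,a}^{-1}.
\]
Charge each nonzero summand to $v$ and the last multiplication to $a$. A block at level $l$ pays for at most three products of a matrix with at most $k2^l$ nonzero rows by a $k\times k$ matrix. If $2^l\ge M_0(k)$, the whole level costs $O(2^Nk^2\Lambda(k))$ by Lemma~\ref{lem:long}. Each of the other $O(\Lambda(k))$ levels costs $O_\eps(2^Nk^{\omega+\eps/2})$. Summing over the levels proves the theorem.
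\end{proof}

\section{Lower bounds for sparse factorization}
\label{sec:lower}

In this section, $(\cS,\cV)$ is either $(\cS(\cF),\cV(\cF))$ or $(\mathcal{SD}(N),\mathcal{VD}(N))$. In the second case, $\prec$ and comparability of indices refer to the blocks containing them. We consider all finite computation trees, with arbitrary real constants, that return for each PD $\bS\in\cS$ \emph{some} $\bP\in\cV$ satisfying \eqref{eq:ON}. Let $F$ be the worst-case number of flops of such an algorithm.

Embedding a matrix product in a triangular factorization is a well-known device; see, for example, \cite{BDHS}. We embed many independent products at once, near an arbitrary input. We then use Strassen's truncation of Taylor series \cite{Str} and Sch\"onhage's cancellation argument \cite{Sch}.

\begin{lemma}
\label{lem:embed}
For $i\in[m]$, let $U_i,V_i,A_i$ be nonempty index sets of sizes $s,b,p$ such that $u\prec v\prec a$ for all $(u,v,a)\in U_i\times V_i\times A_i$. Suppose that elements of $V_i$ and $V_j$ are incomparable for $i\ne j$. Then $F\ge m\,\varrho(s,b,p)/4$.
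\end{lemma}

\begin{proof}
There is an open ball of PD inputs on which the algorithm follows one branch and all intermediate results are analytic. To find it, go through the operations in turn. Each compared difference, divisor or radicand either vanishes identically on the current ball, or has a constant nonzero sign on a smaller ball, to which we pass. A divisor cannot vanish identically, and an identically zero radicand gives the constant zero.

Let $\bS_0$ be the center of the ball, $\bP_0$ the corresponding output, and $\bR_0=\bP_0^{-1}\in\cV$. Let $\bX$ have independent variables at the positions $U_i\times V_i$ and $V_i\times A_i$, $i\in[m]$, and zeros elsewhere. By \eqref{eq:algebra}, for small $\bX$ the matrix
\[
\bS=\bR_0^\top(\bI+\bX+\bX^\top)\bR_0
\]
is an input in the ball. If $\bP$ is the output, then $\hat{\bP}=\bR_0\bP\in\cV$ satisfies
\begin{equation}
\label{eq:hat}
\hat{\bP}=\bI+O(\|\bX\|),\qquad(\bI+\bX+\bX^\top)\hat{\bP}=(\hat{\bP}^{-1})^\top.
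\end{equation}
The $(y,z)$ entry of $(\hat{\bP}^{-1})^\top$ vanishes whenever $y\prec z$. For $v\in V_i$ and $a\in A_i$, this gives $\hat{\bP}_{v,a}=-\bX_{v,a}+O(\|\bX\|^2)$.

An index $u\in U_i$ lies in no other $U_j$, because its ancestors are comparable. It lies in no $V_j\cup A_j$ either. Otherwise some element of $V_j$ would be strictly below all of $V_i$, which is impossible both for $j\ne i$ and for $j=i$. Row $u$ of $\bX+\bX^\top$ is therefore supported on $V_i$, and the $(u,a)$ entry of \eqref{eq:hat} yields
\begin{equation}
\label{eq:quad}
\hat{\bP}_{u,a}=\sum_{v\in V_i}\bX_{u,v}\bX_{v,a}+O(\|\bX\|^3),\qquad u\in U_i,\ a\in A_i.
\end{equation}
These quadratic terms form $m$ independent copies of $T=\langle s,b,p\rangle$.

Write $f_j$ for the part of degree $j$ in the Taylor series of $f$ at $\bX=0$. The inputs are affine in $\bX$, so their quadratic parts vanish. Apply $(fg)_2=f_0g_2+f_2g_0+f_1g_1$ to the identities $z=fg$, $zg=f$ and $z^2=f$ that define the result $z$ of a multiplication, a division and a square root. In each case, $z_2$ is a linear combination of earlier quadratic parts and one product of two linear forms. Hence the quadratic parts of all entries of $\bP$, and so of $\hat{\bP}$, lie in the span of at most $F$ such products. Retain only the terms that are bilinear in the two groups of variables in \eqref{eq:quad}. Each product gives at most two tensors of rank one, so the rank $r$ of $m$ independent copies of $T$ is at most $2F$. Also $r\ge m$, as the outputs are linearly independent.

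Finally, let $r_j$ be the rank of $m$ independent copies of $T^{\otimes j}$. A decomposition of rank $r$, applied to blocks, reduces $m$ copies of $T^{\otimes(j+1)}$ to $r$ copies of $T^{\otimes j}$. Thus $r_{j+1}\le\lceil r/m\rceil r_j$, and $\varrho(s,b,p)\le\lceil r/m\rceil\le2r/m\le4F/m$.
\end{proof}

\begin{theorem}
\label{th:lowerdyadic}
For the classes $\mathcal{SD}(N)$ and $\mathcal{VD}(N)$ with $N\ge3$ and any $k$, we have $F\ge dkN\mu(N,k)/48$. Hence Theorem~\ref{th:main} is optimal up to a factor $O_\eps(k^\eps\log^3N\log\log N)$.
\end{theorem}

\begin{proof}
Let the $V_i$ be the $2^{N-2}$ blocks at level $2$. Let $U_i$ be a child block of $V_i$, and let $A_i$ consist of the $k(N-2)$ indices above $V_i$. Since $N\le3(N-2)$, Lemma~\ref{lem:embed} and \eqref{eq:rho} give $F\ge2^N\varrho(k,k,kN)/48\ge dkN\mu(N,k)/48$.
\end{proof}

\begin{theorem}
\label{th:lowerforest}
For every forest $\cF$ and the classes $\cS(\cF)$ and $\cV(\cF)$,
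\[
F=\Omega\Big(E+\frac{W}{\log^4H\log\log H}\Big),
\]
with an absolute implied constant. Hence Algorithm~\ref{alg:main} is optimal for each forest up to a factor $O_\eps(b_*^\eps\log^4H\log\log H)$.
\end{theorem}

\begin{proof}
Consider the ball from the proof of Lemma~\ref{lem:embed}. Since $\bS=(\bP\bP^\top)^{-1}$, the $E$ outputs have a nonsingular Jacobian with respect to the $E$ inputs, so they are distinct nonconstant functions. The triangular $\bP$ equals the inverse Cholesky factor up to column signs, which are constant on the ball. Its entries are thus locally homogeneous of degree $-1/2$, and none of them equals an input. Each output needs its own flop, and $F\ge E$.

A segment of type $(i,j)$ with $i=0$ or $j=0$ is a single leaf or root. By \eqref{eq:rho}, these segments contribute at most $2E$ to $W$. Sort the other light segments by their type $(i,j)$ and by $\beta=\lfloor\log_2b_Q\rfloor$. There are $O(L\log^2H)$ classes.

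Suppose a class has $m$ segments. From each, choose $2^\beta$ of its vertices, $2^{i-1}$ proper descendants of its lowest vertex, and $2^{j-1}$ proper ancestors of its highest vertex. This is possible because $2^i-1\ge2^{i-1}$ and $2^j-1\ge2^{j-1}$. By Proposition~\ref{prop:segments}~{\it ii)}, Lemma~\ref{lem:embed} applies. Since $s_Q<2^{i+1}$, $b_Q<2^{\beta+1}$ and $p_Q<2^{j+1}$, the class contributes at most
\[
32\,m\,\varrho(2^{i-1},2^\beta,2^{j-1})\le128F
\]
to $W$. Therefore $W=O(FL\log^2H)$, as required.
\end{proof}

\section{Conclusions}

For a fixed block size, a dyadic PD matrix can be factored at a cost that exceeds its number of entries by only $(\log\log d)^{3+o(1)}$. For general block sizes and irregular dissections, the cost is determined, up to a factor subpolynomial in the height $H$, by the number of entries and by the matrix products near the leaves.

We have not removed the remaining factor, and whether $O(d\log d)$ flops suffice for fixed $k$ is open. The results concern exact operation counts. We make no claim about numerical stability, and the threshold $M_0$ is far too large for practical use.

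\appendix

\section{Additional technical results}

\begin{proof}[Justification of Algorithm~\ref{alg:main}]
Let $\bR$ and $\bP$ be the matrices of Proposition~\ref{prop:classical}. For a segment $Q$, their rows indexed by $Q$ are supported on $A_Q$, and their columns indexed by $Q$ are supported on $B_Q\cup Q$.

When the first loop reaches $Q$, the rows of $\bR$ indexed by $B_Q$ are known, by induction and Proposition~\ref{prop:segments}~{\it i)}. From $\bS=\bR^\top\bR$, we get $\mathbf C=(\bR_{Q,Q})^\top\bR_{Q,A_Q}$. Uniqueness of the Cholesky factor gives $\mathbf G_Q=\bR_{Q,Q}^{-1}$, so $\bR_{Q,A_Q}$ is computed correctly.

Row $u$ of $\bR_{\cL,\cH}$ is supported on $A_x$ if $u\in U_x$, and it vanishes if $u$ has no heavy ancestor. The second loop therefore produces
\[
\tilde{\bS}=\bS_{\cH,\cH}-(\bR_{\cL,\cH})^\top\bR_{\cL,\cH}=(\bR_{\cH,\cH})^\top\bR_{\cH,\cH}.
\]
This is a PD matrix with the pattern of the forest induced by $\cH$. Since $\bR_{\cH,\cL}$ and $\bP_{\cH,\cL}$ vanish, its factorization gives all heavy rows of $\bR$ and $\bP$.

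For a light segment $Q$, the identity $\bR\bP=\bI$ reads
\[
\bR_{Q,Q}\bP_{Q,\cdot}=\bI_{Q,\cdot}-\bR_{Q,\cH}\bP_{\cH,\cdot}-\sum_{Q'\ne Q,\ Q'\text{ light}}\bR_{Q,Q'}\bP_{Q',\cdot}.
\]
After the third loop, $\mathbf Z_{Q,\cdot}$ holds the first two terms on the right. If $\bR_{Q,Q'}\ne0$, then $Q\subseteq B_{Q'}$ and $s_{Q'}>s_Q$ by Proposition~\ref{prop:segments}~{\it i)}. The last loop thus subtracts the term of $Q'$ before it reaches $Q$. At that moment, $\mathbf Z_{Q,\cdot}=\bR_{Q,Q}\bP_{Q,\cdot}$, and $\bP_{Q,A_Q}$ is computed correctly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
The case $b=1$ is immediate. Let $b\ge2$, $\delta=\eps/3$, $s=b^x$ and $p=b^y$, so that $x,y\ge1$. Put $\gamma(x,y)=\omega(x,1,y)-x-y\ge0$. By \eqref{eq:LR}, there is $x_0\ge1$, depending only on $\delta$, with $\gamma(x_0,1)=\gamma(1,x_0)\le\delta$.

If $x\ge x_0$, let $(x',y')=(x_0,1)$. If $x<x_0\le y$, let $(x',y')=(1,x_0)$. Otherwise obtain $x'$ and $y'$ by rounding $x$ and $y$ down to $1+\delta\Z$. In every case, $x'\le x$, $y'\le y$ and $\gamma(x',y')\le\gamma(x,y)+2\delta$. Moreover, $(x',y')$ belongs to a finite set that depends only on $\delta$.

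Cut the product into $O(b^{x-x'+y-y'})$ products with dimensions $\lceil b^{x'}\rceil,b,\lceil b^{y'}\rceil$. Each costs $O_\delta(b^{\omega(x',1,y')+\delta})$ flops, including the accumulation of its result. The total is
\[
O_\delta\big(b^{x+y+\gamma(x',y')+\delta}\big)=O_\delta\big(b^{\omega(x,1,y)+3\delta}\big)=O_\eps\big(b^\eps\varrho(s,b,p)\big).
\]
A $b\times b$ PD matrix is factored by recursive halving in $O_\eps(b^{\omega+\eps})$ flops \cite{BH}, and $b^\omega=\varrho(b,b,b)\le\varrho(s,b,p)$.
\end{proof}

\section{Elongated matrix products}
\label{app:long}

Here we prove Lemma~\ref{lem:long}. Two ideas come from \cite{OAI}. The first is that polynomial products and their transposes can be interlaced within one convolution \cite[Lemma~4.2]{OAI}. The second is that an auxiliary convolution lets the pieces use different multipliers \cite[Proposition~3.1]{OAI}; see also \cite[Lemma~3.3]{OAI2} and the expositions in \cite{Uzn,Li}. To make this separation exact with only a constant loss, we use the device by which Fischer et al.\ \cite{FLN} construct large induced matchings. Recovering a full product from a structured one by fixed linear maps goes back to Sch\"onhage \cite{Sch} and Coppersmith \cite{Cop}. All the steps are proved below.

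For an integer $h\ge1$, let $\nu_h=h(1+1/h)^{h^2}$, so that $he^{h-1/2}\le\nu_h\le he^h$. Given $n$, take the least $h$ with $\nu_h\ge n$, and write $\nu=\nu_h$ and $t=h^2$. The ratios $\nu_{h+1}/\nu_h$ are bounded, so
\[
h=O(\log n),\qquad n\le\nu=h(1+1/h)^t=O(n).
\]
Let $B=\{0,\dots,h-1\}^t$ and $\bar B=\{0,\dots,h\}^t$. For $\alpha\in\{0,1\}^t$, let $\mathbf J_\alpha:\R^B\to\R^{\bar B}$ be the shift $\mathbf e_u\mapsto\mathbf e_{u+\alpha}$.

\begin{lemma}
\label{lem:compress}
There are $q\le2h$ and $q\times n$ matrices $\bPhi_\alpha$, $\alpha\in\{0,1\}^t$, such that
\[
\bT=\sum_\alpha\mathbf J_\alpha\otimes\bPhi_\alpha:\ \R^B\otimes\R^n\to\R^{\bar B}\otimes\R^q
\]
has a left inverse $\bT^-$. Both $\bT^-$ and its transpose can be applied in $O(tnh^t)$ flops.
\end{lemma}

\begin{proof}
Polynomials $f_0,\dots,f_h$ of degree less than $h$ in a variable $z$ can be recovered from the $h$ polynomials
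\begin{equation}
\label{eq:pencil}
g_i=f_i-zf_{i+1},\qquad 0\le i<h.
\end{equation}
Indeed, let a second subscript $a$ denote the coefficient of $z^a$, so that $f_{i,-1}=f_{i,h}=0$. For $0\le i\le h$ and $0\le a<h$,
\[
f_{i,a}=\begin{cases}
g_{i,a}+f_{i+1,a-1}, & i+a<h,\\
f_{i-1,a+1}-g_{i-1,a+1}, & i+a\ge h.
\end{cases}
\]
Both recurrences preserve $i+a$. Running the first with increasing $a$ and the second with decreasing $a$ recovers each coefficient in one flop.

View $\R^B\otimes\R^n$ as the space of lists of $n_0=n$ polynomials of degree less than $h$ in each of $z_1,\dots,z_t$. In step $j=1,\dots,t$, split the current list into as many groups of $h+1$ as possible. Apply \eqref{eq:pencil} with $z=z_j$ to each group, and keep the leftover polynomials. The new length is
\[
n_j=n_{j-1}-\Big\lfloor\frac{n_{j-1}}{h+1}\Big\rfloor\le\frac h{h+1}(n_{j-1}+1),
\]
so $n_j\le n(1+1/h)^{-j}+h$ by induction. In particular, $q=n_t\le2h$.

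Step $j$ multiplies the list by a matrix whose entries are affine in $z_j$ alone. The composition is therefore multiplication by a matrix $\sum_\alpha\bPhi_\alpha z^\alpha$, which is the map $\bT$. Before step $j$, the degree in $z_j$ is less than $h$, so the step can be undone by the recurrences above, separately for each monomial in the other variables. After $j$ steps, the number of coefficients is
\[
n_j(h+1)^jh^{t-j}\le(n+\nu)h^t=O(nh^t).
\]
Undoing the steps in reverse order defines a linear map $\bT^-$ of the stated cost. The claim about its transpose follows by applying the Baur--Strassen theorem to $\mathbf y^\top\bT^-\mathbf x$.
\end{proof}

Let $\mathcal C$ be the family of $t$-element subsets of $[2t]$. Put $\ell=16t$ and $\Gamma=(\Z/4\ell\Z)^\ell$.

\begin{lemma}
\label{lem:separate}
There are distinct elements $c_S\in\Gamma$ and sets $\Gamma_S\subseteq\Gamma$ of size $|\Gamma|/8$, indexed by $S\in\mathcal C$, such that
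\[
w,w'\in\Gamma_S,\quad w'+c_{S'}=w+c_S\quad\Longrightarrow\quad S'=S\ \text{ and }\ w'=w.
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, at most $2^\ell e^{-\ell/8}$ vectors of $\{\pm1\}^\ell$ lie within Hamming distance $\ell/4$ of a given one. A greedy choice thus gives at least $e^{\ell/8}>4^t\ge|\mathcal C|$ sign vectors at pairwise distances at least $\ell/4$. Choose the $c_S$ among them, and put
\[
\Gamma_S=\big\{w\in\Gamma:\ c_S\cdot w\in\{0,\dots,\ell/2-1\}\pmod{4\ell}\big\}.
\]
The map $w\mapsto c_S\cdot w$ is a homomorphism onto $\Z/4\ell\Z$, so $|\Gamma_S|=|\Gamma|/8$.

Suppose that the premise holds with $S'\ne S$. Then $c_S\cdot(w'-w)\equiv c_S\cdot(c_S-c_{S'})$ modulo $4\ell$. The left side is represented by an integer of absolute value less than $\ell/2$. The right side is twice the Hamming distance and lies in $[\ell/2,2\ell]$. Their difference lies strictly between $0$ and $4\ell$, a contradiction. Hence $S'=S$, and then $w'=w$.
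\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
The matrix $\bX^\top\mathbf Y$ is the gradient of $\operatorname{tr}(\mathbf Y^\top\bX\bA)$ with respect to $\bA$. By the Baur--Strassen theorem, it suffices to give a straight-line program for $\bX\bA$. After transposing, the task is to apply an arbitrary $n\times n$ matrix, again called $\bA$, to $M$ vectors.

\smallskip
\emph{Reduction to a structured operator.} Define
\[
\mathbf K=\sum_{\alpha,\beta\in\{0,1\}^t}\mathbf J_\alpha\otimes\mathbf J_\beta^\top\otimes\bPhi_\alpha\bA\bPhi_\beta^\top:\quad
\R^B\otimes\R^{\bar B}\otimes\R^q\to\R^{\bar B}\otimes\R^B\otimes\R^q.
\]
With subscripts indicating the tensor factors on which a map acts, $\mathbf K=\bT_{13}(\bI\otimes\bI\otimes\bA)\bT_{23}^\top$. Hence
\[
\bT^-_{13}\,\mathbf K\,(\bT^-_{23})^\top=\bI\otimes\bI\otimes\bA
\qquad\text{on }\R^B\otimes\R^B\otimes\R^n.
\]
By Lemma~\ref{lem:compress}, we can therefore apply $\bA$ to $h^{2t}$ vectors using one application of $\mathbf K$ and $O(tn)$ further flops per vector.

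\smallskip
\emph{Many applications of $\mathbf K$ in one convolution.} Partition $\Z/(2h+1)\Z$ in two ways:
\begin{align*}
I_+&=\{0,\dots,h-1\}, & I_-&=\{h,\dots,2h\},\\
O_+&=\{0,\dots,h\}, & O_-&=\{h+1,\dots,2h\}.
\end{align*}
For $S\in\mathcal C$, let $I_S\subseteq(\Z/(2h+1)\Z)^{2t}$ be the product with factor $I_+$ in the coordinates belonging to $S$ and $I_-$ in the others. Define $O_S$ in the same way. The sets $I_S$ are disjoint. Moreover,
\begin{equation}
\label{eq:antichain}
x\in I_{S''},\quad\delta\in\{0,1\}^{2t},\quad x+\delta\in O_S\quad\Longrightarrow\quad S''=S.
\end{equation}
Indeed, $I_++\{0,1\}\subseteq O_+$ forces $S''\subseteq S$, and both sets have $t$ elements.

Label the element $h+i$ of $I_-$ by $i$, and the element $h+1+i$ of $O_-$ by $i$. List the coordinates in $S$ first and the others second, each in increasing order. This identifies $I_S$ with $B\times\bar B$ and $O_S$ with $\bar B\times B$. For $\delta\in\{0,1\}^{2t}$, put
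\[
\alpha=\delta|_S,\qquad\beta=\mathbf 1-\delta|_{[2t]\setminus S}.
\]
Translation by $\delta$ takes the point of $I_S$ labeled $(u,v)$ to the point of $O_S$ labeled $(u+\alpha,v-\beta)$ if $v-\beta\in B$, and outside $O_S$ otherwise. As a map from functions on $I_S$ to functions on $O_S$, it is thus $\mathbf J_\alpha\otimes\mathbf J_\beta^\top$.

On the group $\mathbb G=(\Z/(2h+1)\Z)^{2t}\times\Gamma$, define a function with values in $\R^{q\times q}$ by
\[
\phi(\delta,c_S)=\bPhi_\alpha\bA\bPhi_\beta^\top,\qquad\delta\in\{0,1\}^{2t},\ S\in\mathcal C,
\]
with $\alpha$ and $\beta$ as above, and let $\phi=0$ elsewhere. For each pair $(S,w)$ with $S\in\mathcal C$ and $w\in\Gamma_S$, place an arbitrary input of $\mathbf K$ on $I_S\times\{w\}$. Extending by zero gives a function $\xi:\mathbb G\to\R^q$.

Consider the convolution $\phi*\xi$ at $(y,w+c_S)$, where $y\in O_S$ and $w\in\Gamma_S$. A nonzero term has the form $\phi(\delta,c_{S'})\,\xi(x,w')$, where for some $S''\in\mathcal C$,
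\[
x\in I_{S''},\qquad w'\in\Gamma_{S''},\qquad x+\delta=y,\qquad w'+c_{S'}=w+c_S.
\]
By \eqref{eq:antichain}, $S''=S$. Lemma~\ref{lem:separate} then gives $S'=S$ and $w'=w$. Consequently, the restriction of $\phi*\xi$ to $O_S\times\{w+c_S\}$ is exactly $\mathbf K$ applied to the input placed on $I_S\times\{w\}$. One convolution thus serves to apply $\bA$ to
\[
M_1=\binom{2t}{t}\frac{|\Gamma|}{8}\,h^{2t}
\]
arbitrary vectors.

\smallskip
\emph{Counting the flops.} We have $(2h+1)^2=4h(h+1)+1$, $t=h^2$ and $4^t\le2\sqrt t\binom{2t}{t}$. Therefore
\[
(2h+1)^{2t}\le e^{1/4}\,4^th^t(h+1)^t\le e^{1/4}\cdot2h\binom{2t}{t}\cdot h^{2t}\,\frac{\nu}{h}.
\]
It follows that $|\mathbb G|\le16e^{1/4}\nu M_1=O(nM_1)$. Also, $\log|\mathbb G|=O(h^2\log h)$.

The Fourier transform on a finite abelian group $\mathbb G$, and its inverse, take $O(|\mathbb G|\log|\mathbb G|)$ flops \cite[Chapter~13]{BCS}, with complex numbers stored as pairs of reals. Once the transform of $\phi$ is known, a convolution requires $2q$ transforms and $|\mathbb G|$ products of a $q\times q$ matrix by a vector. As $q\le2h$, a batch of $M_1$ vectors costs
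\[
O\big(q|\mathbb G|\log|\mathbb G|+q^2|\mathbb G|+tnM_1\big)=O(nM_1h^3\log h)=O\big(nM_1\Lambda(n)\big).
\]

The $4^t$ matrices $\bPhi_\alpha\bA\bPhi_\beta^\top$ and the transform of $\phi$ are computed only once, in $2^{O(h^2\log h)}$ flops. The number $M_1$ obeys a bound of the same form. Since $h=O(\log n)$, we can choose $C_0$ so that $M_0(n)$ exceeds both quantities for every $n$. For $M\ge M_0(n)$, there are $\lceil M/M_1\rceil\le2M/M_1$ batches, and the total cost is $O(nM\Lambda(n))$.
\end{proof}

\end{document}
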